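# Extrapolating Archimedean copulas in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Archimedean copula is determined by its bivariate margin. For completely monotone generators, it is shown how stable this property is in large dimensions. Suppose that two bivariate margins have total variation distance at most $\varepsilon$. As $\varepsilon\to0$, the largest possible distance between the $d$-dimensional copulas equals, up to an error vanishing uniformly in $d$, the probability that a Brownian motion stays within $\pm\pi^2\sqrt d/(4\log(1/\varepsilon))$ until time one. The critical dimension is therefore of order $\log^2(1/\varepsilon)$. Below it, the exact error exponent is found. The same critical order holds at every generator with an absolutely continuous mixing distribution, and for nested copulas of bounded height under the sufficient nesting condition. As a consequence, a sampling algorithm which is accurate for all completely monotone generators and uses only real values of the generator and its inverse needs at least of order $\sqrt d$ correct digits.

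**Keywords**

Exchangeable Archimedean copulas, nested Archimedean copulas, total variation distance, inversion of Laplace transforms, band-limited approximation

## 1 Introduction

Archimedean copulas are often fitted or tested in small dimensions and then used in large ones. The sampling algorithms of Hofert (2008) are a typical case. They rest on numerical inversion of Laplace transforms, are tested in dimension three and through pairwise Kendall's taus, and are run up to dimension one hundred. In exact terms, small dimensions carry all the information, since a bivariate margin determines the generator up to scale. However, a large sample from the algorithm of Marshall, Olkin (1988) nearly reveals the mixing variable, and recovering its distribution from the generator is an ill-posed problem. This suggests the following question. If an Archimedean copula is known to accuracy $\varepsilon$ in dimension two, up to which dimension is it known?

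For distribution functions, associativity and the Lipschitz property show that the uniform error in dimension $d$ is at most $(d-1)\varepsilon$. A simulation study may involve arbitrary events, so we use the total variation distance. Let $M_2(d,\varepsilon)$ be the largest such distance between two $d$-dimensional Archimedean copulas with completely monotone generators whose bivariate margins are at distance at most $\varepsilon$. We prove that, as $\varepsilon\to0$ and uniformly in $d\ge2$,

$$M_2(d,\varepsilon)=\mathbb P\Big(\max_{0\le t\le1}|W_t|<\frac{\pi^2\sqrt d}{4\log(1/\varepsilon)}\Big)+o(1),\tag{1}$$

where $W$ is a standard Brownian motion. The worst case occurs next to the Clayton generator $1/(1+t)$. We also treat margins of any dimension $k$ with $\log k=o(\log(1/\varepsilon))$.

Convergence of bivariate Archimedean copulas was studied by Genest, MacKay (1986) and Charpentier, Segers (2008). Kasper, Dietrich, Trutschnig (2022) obtained multivariate versions, including convergence of conditional distributions. These results are qualitative and keep the dimension fixed. The resolution limit of real Laplace inversion is classically analyzed with the Mellin transform, see McWhirter, Pike (1978) and Epstein, Schotland (2008), and we adopt this viewpoint. The closest quantitative results we know are those of Brown, Grabovsky (2024), who extrapolate completely monotone functions in their argument, and Teh, Polyanskiy (2023), who compare the total variation distances of Poisson and Gaussian mixtures. We are not aware of earlier work on the question above.

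For copulas, there is an obstacle which is absent from these problems. The generator also transforms the margins, and two close copulas need not have close generators under any single rescaling. We show that a random rescaling always suffices. The remaining deconvolution problem is solved with an extremal function of Carneiro, Littmann, Vaaler (2013).

Section 2 treats exchangeable copulas and contains the main result, Theorem 2.5. Nested copulas follow in Section 3. Consequences for sampling are drawn in Section 4, special cases are listed in Section 5, and Section 6 states what remains open.

## 2 Exchangeable Archimedean copulas

### 2.1 Preliminaries

Let $\Psi_\infty$ be the class of completely monotone functions $\psi$ with $\psi(0)=1$ and $\psi(\infty)=0$. These are the Laplace-Stieltjes transforms $\psi=\mathcal{LS}(F)$ of distribution functions $F$ on $(0,\infty)$. Let $E_0,E_1,\dots$ be i.i.d. standard exponential and independent of $V\sim F$, and put $S_d=E_1+\dots+E_d$. By Marshall, Olkin (1988), the vector

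$$(\psi(E_1/V),\dots,\psi(E_d/V))\tag{2}$$

follows the copula $C_d(\mathbf u)=\psi(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d))$, which has density

$$c_d(\mathbf u)=\frac{|\psi^{(d)}(x_1+\dots+x_d)|}{|\psi'(x_1)\cdots\psi'(x_d)|},\qquad x_i=\psi^{-1}(u_i).\tag{3}$$

Objects belonging to a second generator $\tilde\psi$ carry a tilde. We identify copulas with probability measures, write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and define

$$\Delta_d(\psi,\tilde\psi)=\mathrm{TV}(C_d,\tilde C_d),\qquad M_k(d,\varepsilon)=\sup\{\Delta_d(\psi,\tilde\psi):\psi,\tilde\psi\in\Psi_\infty,\ \Delta_k(\psi,\tilde\psi)\le\varepsilon\}.$$

Note that $\Delta_d$ is nondecreasing in $d$.

Let $\gamma_d$ be the density of $\log(S_d/d)$. With $\hat f(\xi)=\int e^{i\xi x}f(x)\,dx$, we have $\hat\gamma_d(\xi)=d^{-i\xi}\Gamma(d+i\xi)/\Gamma(d)$. For distribution functions $F$ and $G$ on $(0,\infty)$, let $D_d(F,G)$ be the total variation distance between the laws of $(E_1/V,\dots,E_d/V)$ under $V\sim F$ and under $V\sim G$. The sum of the components is sufficient for $V$. Hence

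$$D_d(F,G)=\tfrac12\|\sigma*\gamma_d\|_1,\tag{4}$$

where $\sigma$ is the difference of the two laws of $-\log V$. We put

$$N_k(d,\eta)=\sup\{D_d(F,G):D_k(F,G)\le\eta\}.$$

Two functions describe our results. The first is

$$I_d(\xi)=\int_0^{\xi}\arctan\frac xd\,dx=\xi\arctan\frac\xi d-\frac d2\log\Big(1+\frac{\xi^2}{d^2}\Big).$$

The second is $\Theta(\lambda)=\mathbb E[\operatorname{sign}\cos(\lambda W_1)]$. By Fourier expansion and by the reflection principle, for $\lambda>0$,

$$\Theta(\lambda)=\frac4\pi\sum_{n=0}^\infty\frac{(-1)^n}{2n+1}e^{-(2n+1)^2\lambda^2/2}=\mathbb P\Big(\max_{0\le t\le1}|W_t|<\frac\pi{2\lambda}\Big).$$

It is continuous on $[0,\infty]$, with $\Theta(0)=1$ and $\Theta(\infty)=0$.

**Lemma 2.1**

Let $\xi\ge0$ and $s\ge1$.

(1) $sI_d(\xi)\le I_d(s\xi)\le s^2I_d(\xi)$ and $\frac\pi8\min\{\xi,\xi^2/d\}\le I_d(\xi)\le\min\{\frac\pi2\xi,\xi^2/(2d)\}$.

(2) $|\hat\gamma_d(\xi)|=\prod_{n\ge d}(1+\xi^2/n^2)^{-1/2}$ and $e^{-I_d(\xi)}/(1+\xi/d)\le|\hat\gamma_d(\xi)|\le e^{-I_d(\xi)}$.

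(3) $|\hat\gamma_d'(\xi)|\le(1+\xi)|\hat\gamma_d(\xi)|/d$.

(4) As $d\to\infty$, the density of $\sqrt d\log(S_d/d)$ tends to the standard normal density in $L^1$.

**Proof**

Part (1) holds since $\arctan$ is increasing and concave on $[0,\infty)$, with $\frac\pi4\min\{1,x\}\le\arctan x\le\min\{\frac\pi2,x\}$. For Part (2), use the product formula for the gamma function and compare $\sum_{n\ge d}\log(1+\xi^2/n^2)$ with $\int_d^\infty\log(1+\xi^2/x^2)\,dx=2I_d(\xi)$. Part (3) follows from $|\log(1+i\xi/d)|\le\xi/d$ and the bound $|\Gamma'(z)/\Gamma(z)-\log z|\le1/\operatorname{Re}z$, a consequence of Binet's formula. Part (4) follows from Stirling's formula and Scheffé's lemma. □

Throughout, $L=\log(1/\varepsilon)$. Asymptotic statements refer to the following setting.

**(A)** $\varepsilon\to0$, the integers $d\ge k\ge1$ may depend on $\varepsilon$, $\log k=o(L)$, and $\omega>0$ solves $I_k(\omega)=L$.

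Since $d$ may depend on $\varepsilon$ in any way, error terms are uniform in $d$. By Lemma 2.1 (1), $\omega^2$ is of exact order $L^2+kL$, so $\log\omega=o(L)$. For fixed $k$, we have $\omega\sim2L/\pi$. In proofs, we pass to subsequences along which $\omega/\sqrt d\to\lambda\in[0,\infty]$. If $\lambda=\infty$, then $I_d(\omega)\to\infty$.

### 2.2 Matching the mixing variables

Let $P_v$ and $\tilde P_v$ be the laws of $\psi(E_1/v)$ and $\tilde\psi(E_1/v)$. The next result says that closeness of two bivariate copulas forces closeness of the components of their mixture representations, although not of the mixing distributions.

**Theorem 2.2**

There is an absolute constant $c$ with the following property. Let $\psi,\tilde\psi\in\Psi_\infty$ satisfy $\Delta_2(\psi,\tilde\psi)\le\varepsilon\le1/e$, and put $\eta_\varepsilon=c\,\varepsilon L^3$. Then there is a positive random variable $V'$, a function of $V$ and $E_0$, such that

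$$\mathbb E\,\mathrm{TV}(P_V,\tilde P_{V'})\le\eta_\varepsilon.\tag{5}$$

If $F'$ is the distribution function of $V'$, then

$$|\Delta_d(\psi,\tilde\psi)-D_d(F',\tilde F)|\le d\eta_\varepsilon,\qquad d\ge1.\tag{6}$$

**Proof**

For $x>0$, write $\langle x\rangle=\min\{1,|\log x|\}$. We use the elementary facts

$$\langle xy\rangle\le\langle x\rangle+\langle y\rangle,\qquad(1-xy)_+\le(1-x)_++(1-y)_+,$$

$$(1-x)_+\le\langle x\rangle=\langle1/x\rangle\le2(1-x)_++2(1-1/x)_+,\qquad\tfrac12\langle x\rangle\le\min\{1,|1-x|\}\le2\langle x\rangle.$$

The function $h=\tilde\psi^{-1}\circ\psi$ is a smooth increasing bijection of $(0,\infty)$. Put $X_i=E_i/V$, $U_i=\psi(X_i)$, and

$$V'=\frac V{h'(X_0)},\qquad p=\frac{h'(X_1)}{h'(X_0)},\qquad q=\frac{h(X_1)}{X_1h'(X_0)},\qquad r=\frac qp=\frac{h(X_1)}{X_1h'(X_1)}.$$

*Step 1: $p$ is close to one.* As in Genest, MacKay (1986), we use that $\partial_1C_2/\partial_2C_2$ equals $\psi'(X_1)/\psi'(X_0)$ at $(U_0,U_1)$. The same holds for $\tilde C_2$ with $\tilde\psi'(h(X_i))=\psi'(X_i)/h'(X_i)$ in place of $\psi'(X_i)$. Therefore

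$$p=\frac{\partial_1C_2}{\partial_1\tilde C_2}\cdot\frac{\partial_2\tilde C_2}{\partial_2C_2}\quad\text{at }(U_0,U_1).$$

Let $\delta(u)=\frac12\int_0^1|c_2-\tilde c_2|(u,v)\,dv$. Then $|\partial_1C_2-\partial_1\tilde C_2|(u,v)\le\delta(u)\le1$ and $\mathbb E\delta(U_0)\le\varepsilon$. The variable $Y=\partial_1C_2(U_0,U_1)$ is uniform and independent of $U_0$. By Jensen's inequality,

$$\mathbb E\Big\langle\frac{\partial_1\tilde C_2}{\partial_1C_2}(U_0,U_1)\Big\rangle\le2\,\mathbb E\min\Big\{1,\frac{\delta(U_0)}Y\Big\}=2\,\mathbb E\Big[\delta(U_0)\log\frac e{\delta(U_0)}\Big]\le2\varepsilon\log\frac e\varepsilon.$$

The second factor of $p$ is treated symmetrically, so $\mathbb E\langle p\rangle=O(\varepsilon L)$.

*Step 2: $q$ is close to one.* Since $h(0+)=0$,

$$(1-q)_+\le\frac1{E_1}\int_0^{E_1}\Big\langle\frac{h'(s/V)}{h'(X_0)}\Big\rangle\,ds.$$

Now $E_1$ is independent of $(V,X_0)$, and $\int_s^\infty x^{-1}e^{-x}\,dx\le e^{-s}\log(1+1/s)$. Tonelli's Theorem gives

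$$\mathbb E(1-q)_+\le\mathbb E\big[\langle p\rangle\log(1+1/E_1)\big]\le\log(1+1/\varepsilon)\,\mathbb E\langle p\rangle+\int_0^\varepsilon\log(1+1/s)\,ds=O(\varepsilon L^2).$$

It follows that $\mathbb E(1-r)_+=O(\varepsilon L^2)$.

We apply this bound again with $\psi$ and $\tilde\psi$ interchanged. This replaces $h$ by $h^{-1}$ and $X_1$ by a variable distributed as $h(X_1)$. It therefore replaces $r$ by a variable distributed as $1/r$, and we obtain $\mathbb E(1-1/r)_+=O(\varepsilon L^2)$. Consequently, $\mathbb E\langle q\rangle\le\mathbb E\langle r\rangle+\mathbb E\langle p\rangle=O(\varepsilon L^2)$.

*Step 3.* The map $\psi^{-1}$ sends $P_V$ and $\tilde P_{V'}$ to the laws with densities $Ve^{-Vx}$ and $V'h'(x)e^{-V'h(x)}$. The ratio of the second to the first at $X_1$ is $p\,e^{-E_1(q-1)}$. As $E_1$ is independent of $(V,V')$,

$$\mathbb E\,\mathrm{TV}(P_V,\tilde P_{V'})=\mathbb E\big(1-p\,e^{-E_1(q-1)}\big)_+\le\mathbb E\langle p\rangle+\mathbb P(E_1>L)+2L\,\mathbb E\langle q\rangle=O(\varepsilon L^3).$$

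This proves (5). By (2) and (5), the measure $\mathbb E[\tilde P_{V'}^{\otimes d}]$ is within $d\eta_\varepsilon$ of $C_d=\mathbb E[P_V^{\otimes d}]$. Its distance to $\tilde C_d$ is $D_d(F',\tilde F)$, which proves (6). □

### 2.3 Upper bounds for mixtures

We need two known results. For $m=\hat f$, write $\|m\|_A=\|f\|_1$. The Carlson-Beurling inequality states that an absolutely continuous $m$ with $m,m'\in L^2$ is of this form, with

$$\|m\|_A\le(\|m\|_2\|m'\|_2)^{1/2}.\tag{7}$$

Next, let $\phi$ be the standard normal density and $\lambda>0$. By Carneiro, Littmann, Vaaler (2013), Theorem 1 and (3.3), after rescaling, there is a $K\in L^1$ such that

$$\hat K=0\text{ outside }[-\lambda,\lambda]\quad\text{and}\quad\|\phi-K\|_1=\Theta(\lambda).\tag{8}$$

**Lemma 2.3**

Assume (A) and let $0<\eta\le\varepsilon^{1-o(1)}$.

(a) $N_k(d,\eta)\le\Theta(\omega/\sqrt d)+o(1)$.

(b) If $d=o(\omega^2)$, then $N_k(d,\eta)\le\exp(-(1-o(1))I_d(\omega))$.

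**Proof**

Let $D_k(F,G)\le\eta$, and let $\sigma$ be as in (4). The measure $|\sigma|$ has mass at most two. Fix $\beta\in(0,1/3)$, on which constants may depend. Put $\omega_1=(1-2\beta)\omega$ and $\omega_2=(1-\beta)\omega$. Let $\chi$ equal one on $[-\omega_1,\omega_1]$, vanish outside $[-\omega_2,\omega_2]$, and be linear in between. Lemma 2.1 (1) gives $I_k(\omega_2)\le(1-\beta)L$.

For Part (b), let $I=I_d(\omega_1)$. Then $I\ge(1-2\beta)^2I_d(\omega)\to\infty$. Write

$$\hat\gamma_d=m_1+m_2\hat\gamma_k,\qquad m_1=(1-\chi)\hat\gamma_d,\qquad m_2=\chi\hat\gamma_d/\hat\gamma_k.$$

By (4), $D_d(F,G)\le\|m_1\|_A+\eta\|m_2\|_A$.

For $|\xi|\ge\omega_1$, Lemma 2.1 gives $|\hat\gamma_d(\xi)|\le e^{-I|\xi|/\omega_1}$. Together with Lemma 2.1 (3), this yields

$$\|m_1\|_2=O(\sqrt\omega\,e^{-I}),\qquad\|m_1'\|_2=O\big(\sqrt\omega\,(1/\omega+\omega/d)\,e^{-I}\big).$$

By Lemma 2.1 (1), $\omega^2/d=O(I^2)$. Hence (7) gives $\|m_1\|_A=O(Ie^{-I})$.

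By Lemma 2.1 (2), $|\hat\gamma_d/\hat\gamma_k|$ is nondecreasing in $|\xi|$, so $|m_2|\le(1+\omega)e^{(1-\beta)L-I}$. By Lemma 2.1 (3), $|m_2'|$ is at most $O(\omega)$ times this bound. Thus (7) gives $\|m_2\|_A=O(\omega^2e^{(1-\beta)L-I})$. Since $\eta\,\omega^2e^{(1-\beta)L}\to0$, we obtain $N_k(d,\eta)=O(Ie^{-I})$. Letting $\beta\to0$ proves Part (b).

Part (a) is trivial if $\lambda=0$ and follows from Part (b) if $\lambda=\infty$. Otherwise $d\to\infty$. Take $K$ from (8) with $(1-3\beta)\lambda$ in place of $\lambda$, and put $K_d(x)=\sqrt d\,K(\sqrt d\,x)$. Eventually, $\hat K_d$ vanishes outside $[-\omega_1,\omega_1]$, so $\hat K_d=\hat K_d\cdot(\chi/\hat\gamma_k)\cdot\hat\gamma_k$. As $\|K_d\|_1\le2$,

$$D_d(F,G)\le\|\gamma_d-K_d\|_1+2\eta\,\|\chi/\hat\gamma_k\|_A.$$

The first term tends to $\Theta((1-3\beta)\lambda)$ by Lemma 2.1 (4). The second is $O(\eta\,\omega^2e^{(1-\beta)L})=o(1)$, by the argument used for $m_2$. Let $\beta\to0$. □

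### 2.4 Two perturbed Clayton copulas

Let $\psi_*(t)=1/(1+t)$, the transform of the standard exponential distribution. We discretize this distribution on two interlacing geometric grids. Such grids are familiar from the exponential sampling method of Ostrowsky, Sornette, Parker, Pike (1981).

For $w>0$, let $F_+$ put mass proportional to $ve^{-v}$ on the points $v=e^{2n\pi/w}$, $n\in\mathbb Z$. Let $F_-$ do the same on the points $v=e^{(2n+1)\pi/w}$, and put $\psi_\pm=\mathcal{LS}(F_\pm)$. Poisson's summation formula gives, for $j\in\mathbb N_0$ and $\operatorname{Re}t\ge0$,

$$\frac{2\pi}w\sum_vv^{j+1}e^{-(1+t)v}=\sum_{n\in\mathbb Z}(\pm1)^n\,\Gamma(j+1+inw)\,(1+t)^{-j-1-inw},\tag{9}$$

where $v$ runs through the support of $F_\pm$.

**Lemma 2.4**

Assume (A), fix $\beta>0$, and put $w=(1+\beta)\omega$ and $\delta=w\varepsilon^{1+\beta}$.

(a) Uniformly in the real arguments and in $0\le j\le k$, we have $\psi_\pm^{(j)}=(1+O(\delta))\psi_*^{(j)}$ and $\psi_\pm^{-1}=(1+O(\delta))\psi_*^{-1}$.

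(b) $\Delta_k(\psi_+,\psi_-)=o(\varepsilon)$ and $D_1(F_+,F_-)=o(\varepsilon)$.

(c) $\Delta_d(\psi_+,\psi_-)\ge|\hat\gamma_d(w)|-o(\varepsilon)$.

(d) If $\omega/\sqrt d\to\lambda<\infty$, then $\Delta_d(\psi_+,\psi_-)$ and $D_d(F_+,F_-)$ are at least $\Theta((1+\beta)\lambda)-o(1)$.

**Proof**

Note that $k\delta$ and $w\delta$ are $o(\varepsilon)$, and that $I_k(w)\ge(1+\beta)L$. The term $n=0$ in (9) is $|\psi_*^{(j)}(t)|$. Relative to it, the other terms contribute at most

$$2\sum_{n\ge1}|\hat\gamma_{j+1}(nw)|\le2\sum_{n\ge1}(1+nw)e^{-nI_k(w)}=O(\delta),$$

by Lemma 2.1. The case $j=t=0$ gives the normalizing constant of $F_\pm$, and the first claim of Part (a) follows. Integrating the case $j=1$ gives $1-\psi_\pm=(1+O(\delta))(1-\psi_*)$. Hence

$$\psi_*^{-1}(\psi_\pm(t))=\frac{1-\psi_\pm(t)}{\psi_\pm(t)}=(1+O(\delta))\,t,\tag{10}$$

which is the second claim.

By Part (a) and (3), the $k$-dimensional densities for $\psi_\pm$ equal the one for $\psi_*$ up to a factor $1+O(k\delta)$. Also, $D_1(F_+,F_-)=\frac12\int_0^\infty|\psi_+'-\psi_-'|\,dt=O(\delta)$. This proves Part (b).

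Now consider the statistic $T(\mathbf u)=w\log\big(\frac1d\sum_{i=1}^d\psi_*^{-1}(u_i)\big)$. At the vector (2) for $\psi_\pm$, equation (10) gives $T=w\log(S_d/d)-w\log V+O(w\delta)$. Since $e^{-iw\log V}=\pm1$,

$$e^{iT}=\pm e^{iw\log(S_d/d)}+o(\varepsilon).$$

The two expectations of $e^{iT}$ differ by at most $2\Delta_d(\psi_+,\psi_-)$, which proves Part (c).

In Part (d), $w\log(S_d/d)$ converges in distribution to $(1+\beta)\lambda W_1$. The difference of the two probabilities of $\{\cos T>0\}$ therefore tends to $\Theta((1+\beta)\lambda)$. For $D_d$, use the same event with $\psi_*^{-1}(u_i)$ replaced by $E_i/V$. □

### 2.5 The critical dimension

**Theorem 2.5**

Assume (A) with $k\ge2$. Then

(a) $M_k(d,\varepsilon)=\Theta(\omega/\sqrt d)+o(1)$.

(b) If $d=o(\omega^2)$, then $\log M_k(d,\varepsilon)\sim-I_d(\omega)$.

In particular, (1) holds.

**Proof**

If $\Delta_k\le\varepsilon$, then $\Delta_2\le\varepsilon$. Applying (6) in dimensions $k$ and $d$ gives

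$$M_k(d,\varepsilon)\le d\eta_\varepsilon+N_k(d,\varepsilon+k\eta_\varepsilon).$$

Here $\varepsilon+k\eta_\varepsilon=\varepsilon^{1-o(1)}$. If $\lambda=0$, the upper bound in Part (a) is trivial. Otherwise $d=O(\omega^2)$, so $d\eta_\varepsilon=\varepsilon^{1-o(1)}$. As $I_d(\omega)\le L$, both upper bounds follow from Lemma 2.3.

The lower bound in Part (a) is trivial if $\lambda=\infty$. Otherwise it follows from Lemma 2.4 (b) and (d), letting $\beta\to0$.

For Part (b), note first that $M_k(d,\varepsilon)\ge\varepsilon$ for small $\varepsilon$. Indeed, by Scheffé's lemma, $\Delta_k$ is continuous along Clayton's family, so it takes the value $\varepsilon$ there. Adding this inequality to the one from Lemma 2.4 (b) and (c) gives, eventually,

$$2M_k(d,\varepsilon)\ge|\hat\gamma_d(w)|\ge\frac{e^{-I_d(w)}}{1+w/d}\ge\frac{e^{-I_d(w)}}{2+3I_d(w)},$$

where we used Lemma 2.1. Since $I_d(w)\le(1+\beta)^2I_d(\omega)$ and $I_d(\omega)\to\infty$, letting $\beta\to0$ completes the proof of Part (b).

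Finally, (1) follows from Part (a), $\omega\sim2L/\pi$, and the continuity of $\Theta$ on $[0,\infty]$. □

The critical order is not a special feature of $\psi_*$. The proof of the next result uses moment matching, a standard device for mixtures, see Ghosal, van der Vaart (2001).

**Theorem 2.6**

Fix $k\ge2$ and $\psi=\mathcal{LS}(F)\in\Psi_\infty$ with $F$ absolutely continuous. Let $\varepsilon\to0$ and $d\ge k$. Then

$$\sup\{\Delta_d(\psi,\tilde\psi):\tilde\psi\in\Psi_\infty,\ \Delta_k(\psi,\tilde\psi)\le\varepsilon\}\to\begin{cases}0,&\text{if }d/L^2\to0,\\1,&\text{if }d/L^2\to\infty.\end{cases}$$

**Proof**

The first case is contained in Theorem 2.5. For the second, fix $\alpha\in(0,1)$ and choose $0<a_0<a<b$ with $F(a_0)>0$ and $F(b)-F(a)>1-\alpha$. Obtain $\tilde F$ by replacing the restriction of $F$ to $[a,b]$ with its Gauss quadrature rule with $n$ nodes. This rule has positive weights and is exact for polynomials of degree at most $2n-1$. Put $\rho=\tilde\psi-\psi$.

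Fix an ellipse with foci $a$ and $b$ which lies in $\{\operatorname{Re}v\ge a_0\}$. Inside it, $|v^je^{-tv}|=O(e^{-a_0t})$ for $j\le k$ and $t\ge0$. A function which is analytic and bounded by one inside this ellipse is approximated on $[a,b]$ by polynomials of degree $m$ with error $O(e^{-\kappa m})$. Here $\kappa>0$ and the constant depend only on the ellipse, see Trefethen (2013), Theorem 8.2. Taking $n=\lceil L/\kappa\rceil$, we obtain

$$|\rho^{(j)}(t)|=O(\varepsilon^2e^{-a_0t}),\qquad t\ge0,\ 0\le j\le k.$$

As $\rho(0)=0$, we also have $|\rho(t)|=O(\varepsilon^2te^{-a_0t})$.

For $s\in[0,1]$, the generator $\psi_s=\psi+s\rho$ satisfies $|\psi_s^{(j)}(t)|\ge e^{-a_0t}\int_0^{a_0}v^j\,dF(v)$. Hence, for some $\delta=O(\varepsilon^2)$,

$$|\rho^{(j)}(t)|\le\delta|\psi_s^{(j)}(t)|,\ j\in\{1,k\},\qquad|\rho(t)|\le\delta t|\psi_s'(t)|.$$

In particular, $x_i=\psi_s^{-1}(u_i)$ satisfies $|\partial_sx_i|\le\delta x_i$. Let $f_s$ be the density (3) for $\psi_s$ in dimension $k$, and put $R=x_1+\dots+x_k$. Then

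$$|\partial_s\log f_s|\le\delta\bigg(1+R\,\Big|\frac{\psi_s^{(k+1)}(R)}{\psi_s^{(k)}(R)}\Big|+\sum_{i=1}^k\Big(1+x_i\Big|\frac{\psi_s''(x_i)}{\psi_s'(x_i)}\Big|\Big)\bigg).$$

In the representation (2) for $\psi_s$, the two ratios are the conditional means of the mixing variable given $R$ and given $x_i$. The corresponding products thus have means $\mathbb ES_k=k$ and $\mathbb EE_i=1$. It follows that $\int|\partial_sf_s|\le(1+3k)\delta$, so $\Delta_k(\psi,\tilde\psi)\le\varepsilon$ for small $\varepsilon$.

Now let $Z(\mathbf u)=-\log\big(\frac1d\sum_{i=1}^d\psi^{-1}(u_i)\big)$. Under $C_d$, it is distributed as $\log V-\log(S_d/d)$. Under $\tilde C_d$, it is distributed as $\log\tilde V-\log(S_d/d)+O(\delta)$, because $|\partial_s\log x_i|\le\delta$.

Let $A$ be the set of points within $\tau/L$ of the logarithm of a node. Its Lebesgue measure is eventually at most $3\tau/\kappa$. Since $\log V$ has a density, we can fix $\tau>0$ so small that $C_d(Z\in A)\le\alpha$. On the other hand, $d/L^2\to\infty$ implies $L\log(S_d/d)\to0$ in probability, so $\tilde C_d(Z\in A)\ge1-\alpha-o(1)$. As $\alpha$ is arbitrary, the claim follows. □

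## 3 Nested Archimedean copulas

Consider a rooted tree with $d$ leaves in which every inner node has at least two children. Each inner node $a$ carries a generator $\psi_a\in\Psi_\infty$ and has $d_a$ leaves below it. We assume the *sufficient nesting condition*: for every inner child $b$ of $a$, the function $g_b=\psi_a^{-1}\circ\psi_b$ has a completely monotone derivative.

The nested copula then has the following representation, see McNeil (2008) and Hering, Hofert, Mai, Scherer (2010). The mixing variable of the root has the root generator as its transform. Given $V_a=v$, the children of $a$ are generated independently. A leaf has law $P_v^a$, with distribution function $\exp(-v\psi_a^{-1}(u))$. An inner child $b$ receives a variable $V_b$ with transform $\exp(-vg_b)$, and so on. Unconditionally, $V_a$ has transform $\psi_a$.

Let $Q_a(v)$ be the conditional law of the leaves below $a$ given $V_a=v$.

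**Lemma 3.1**

For any distribution functions $F$ and $G$ on $(0,\infty)$,

$$\mathrm{TV}\Big(\int Q_a\,dF,\int Q_a\,dG\Big)\le D_{d_a}(F,G).$$

**Proof**

It suffices to generate $Q_a(v)$ from $d_a$ independent exponential variables of rate $v$ by a randomized procedure which does not use $v$. Give one variable to each leaf child and $n=d_b$ variables to each inner child $b$. By induction, we only have to turn the latter into a copy of $(E_1/V_b,\dots,E_n/V_b)$ given $V_a=v$.

Write $g_b(t)=\mu t+\int(1-e^{-tx})\,\nu(dx)$. Then $V_b=\mu v+\sum_jx_j$, where the $x_j$ form a Poisson process with intensity $v\nu$. A Poisson process of rate $V_b$ on $(0,\infty)$ is therefore a union of clusters. These are one Poisson process of rate $x_j$ for each $j$, and singletons arriving at rate $\mu v$.

The clusters themselves form a Poisson process, whose intensity is $v$ times a measure not depending on $v$. By the mapping and marking theorems, see Kingman (1993), their initial points form a Poisson process with mean function $vg_b$. Given these points, the clusters are independent, with laws not depending on $v$.

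The first $n$ initial points are obtained by applying $g_b^{-1}$ to the partial sums of the $n$ given variables. The corresponding clusters contain the first $n$ points of the union. The spacings of these points are the required vector. □

**Theorem 3.2**

Let $C$ and $\tilde C$ be nested Archimedean copulas on the same tree, both satisfying the sufficient nesting condition. Assume that all corresponding bivariate margins have total variation distance at most $\varepsilon\le1/e$. Then

$$\mathrm{TV}(C,\tilde C)\le d\eta_\varepsilon+\Big(1+\frac2L\Big)\sum_aN_1(d_a,L\eta_\varepsilon),\tag{11}$$

where the sum runs over the inner nodes. As $\varepsilon\to0$, the following statements hold uniformly in the generators.

(a) If the height of the tree is bounded and $d=o(L^2)$, then $\mathrm{TV}(C,\tilde C)\to0$.

(b) For arbitrary trees with $d=o(L^2/\log L)$, we have $\mathrm{TV}(C,\tilde C)\to0$.

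(c) For partially nested copulas, that is, trees of height two, whose largest sector has size $o(L^2)$, the supremum of $\mathrm{TV}(C,\tilde C)$ is the right-hand side of (1).

For every sequence of trees with $d/L^2\to\infty$, the supremum tends to one.

**Proof**

Write $\eta=\eta_\varepsilon$. Replacing $G$ by a convex combination of $F$ and $G$ scales all distances (4) by the same factor. Hence, for all $F$, $G$, and $n$,

$$D_n(F,G)\le\Big(1+\frac{D_1(F,G)}{L\eta}\Big)N_1(n,L\eta).\tag{12}$$

For every inner node $a$, the bivariate copula generated by $\psi_a$ is a margin of $C$. So Theorem 2.2 provides variables $V_a'$, which we construct with independent auxiliary exponential variables. Put

$$e_a=\mathbb E\,\mathrm{TV}(Q_a(V_a),\tilde Q_a(V_a')).$$

Both measures are products over the children of $a$. By (5), each leaf child contributes at most $\eta$ to $e_a$.

Let $b$ be an inner child and $\mathcal G=\sigma(V_a,V_a')$. Let $F_b'$ be the conditional distribution function of $V_b'$ given $\mathcal G$, and let $G_b$ have transform $\exp(-V_a'\tilde g_b)$. The two factors belonging to $b$ are $\mathbb E[Q_b(V_b)\mid\mathcal G]$ and $\int\tilde Q_b\,dG_b$. We insert $\mathbb E[\tilde Q_b(V_b')\mid\mathcal G]=\int\tilde Q_b\,dF_b'$ between them. By Lemma 3.1, the child $b$ contributes at most $e_b+\mathbb ED_{d_b}(F_b',G_b)$.

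Comparing distribution functions shows that

$$\mathbb E[P^b_{V_b}\mid\mathcal G]=P^a_{V_a},\qquad\int\tilde P^b_v\,dG_b(v)=\tilde P^a_{V_a'}.$$

Therefore

$$D_1(F_b',G_b)=\mathrm{TV}\big(\mathbb E[\tilde P^b_{V_b'}\mid\mathcal G],\tilde P^a_{V_a'}\big)\le\mathbb E\big[\mathrm{TV}(\tilde P^b_{V_b'},P^b_{V_b})\mid\mathcal G\big]+\mathrm{TV}(P^a_{V_a},\tilde P^a_{V_a'}).$$

By (5), this has expectation at most $2\eta$. So (12) gives $\mathbb ED_{d_b}(F_b',G_b)\le(1+2/L)N_1(d_b,L\eta)$.

At the root $0$, Lemma 3.1 gives $\mathrm{TV}(C,\tilde C)\le e_0+D_d(F_0',\tilde F_0)$, and (6) gives $D_1(F_0',\tilde F_0)\le\eta$. Applying (12) once more and summing over the tree proves (11).

For the asymptotic statements, use Lemma 2.3 with $k=1$. If $d_a=o(L^2)$, then Lemma 2.1 (1) gives, for an absolute constant $c'>0$,

$$N_1(d_a,L\eta)\le\exp(-c'\min\{L,L^2/d_a\})=O(d_a^2/L^4).$$

Part (a) follows since $\sum_ad_a^2$ is at most $d^2$ times the height. In Part (b), there are fewer than $L^2$ inner nodes, and each eventually contributes at most $L^{-3}$.

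The upper bound in Part (c) is trivial if $d/L^2\to\infty$. If $d=O(L^2)$, the sectors contribute $O(d\max_{a\ne0}d_a/L^4)=o(1)$ in total, and the root is covered by Lemma 2.3 (a).

The lower bound in Part (c) and the last claim follow from Theorem 2.5. Indeed, equal generators at all nodes give an exchangeable copula. □

## 4 Numerical inversion of Laplace transforms

Suppose that numerical inversion yields a distribution function $G$ on $(0,\infty)$, and that (2) is sampled with $V\sim G$ instead of $V\sim F$. The error $G-F$ is unknown in practice, whereas the residual $\mathcal{LS}(G)-\psi$ can be computed. The following result tells how far a small residual certifies the output.

**Corollary 4.1**

Consider all $\psi\in\Psi_\infty$ and $G$ with $\int_0^\infty|(\mathcal{LS}(G)-\psi)'(t)|\,dt\le2\varepsilon$. As $\varepsilon\to0$, the supremum of the total variation distance between the output and $C_d$ is the right-hand side of (1), uniformly in $d$.

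**Proof**

The distance is $D_d(F,G)$, and the integral is $2D_1(F,G)$. Apply Lemma 2.3 (a) and Lemma 2.4 (b) and (d) with $k=1$, and let $\beta\to0$. □

The next obstruction does not depend on the inversion method or on the number of evaluations.

**Corollary 4.2**

Fix $\varphi\in[0,\pi/2)$. Consider a randomized algorithm which accesses $\psi\in\Psi_\infty$ only through values $\psi(t)$ with $|\arg t|\le\varphi$ and values $\psi^{-1}(u)$ with $u\in(0,1)$. Suppose that each value may carry an arbitrary relative error of at most $\varepsilon$. As $\varepsilon\to0$, the worst-case total variation distance between its output and $C_d$ is at least

$$\frac12\,\Theta\Big(\frac L{(\pi/2-\varphi)\sqrt d}\Big)-o(1).$$

**Proof**

Apply Lemma 2.4 with $k=1$ and with $\varepsilon^{\pi/(\pi-2\varphi)}$ in place of $\varepsilon$. Then $w\sim(1+\beta)L/(\pi/2-\varphi)$, and $\psi_\pm^{-1}=(1+o(\varepsilon))\psi_*^{-1}$.

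For $|\arg t|\le\varphi$, we have $|(1+t)^{-inw}|\le e^{|n|w\varphi}$. Since $I_1(w)\sim\pi w/2$, equation (9) gives

$$\psi_\pm(t)/\psi_*(t)=1+O\Big(\sum_{n\ge1}e^{-n(I_1(w)-w\varphi)}\Big)=1+o(\varepsilon).$$

The exact values of $\psi_*$ and $\psi_*^{-1}$ are thus admissible answers for both $\psi_+$ and $\psi_-$. With these answers, the output has the same law in both cases. Its error is then at least $\Delta_d(\psi_+,\psi_-)/2$ for one of them. Use Lemma 2.4 (d) and let $\beta\to0$. □

**Remark 4.3**

The Gaver Stehfest and Gaver Wynn rho algorithms considered by Hofert (2008) use only real arguments, which is the case $\varphi=0$. To keep the worst-case error below a fixed constant smaller than $1/2$, any such method needs at least of order $\sqrt d$ correct digits. The Fixed Talbot algorithm also uses arguments in the left half-plane and is not covered by Corollary 4.2. Our bounds do not assert that the particular samples reported by Hofert (2008) are inaccurate.

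## 5 Examples

### 5.1 Margins of fixed dimension

For fixed $k\ge2$, we have $\omega\sim2L/\pi$. The limits in Theorem 2.5 are then the same for all $k$, so trivariate margins reach asymptotically no further than bivariate ones. There are four regimes, where $s>0$ is fixed.

(1) If $d=o(L)$, then $M_k(d,\varepsilon)=\varepsilon^{1+o(1)}$.

(2) If $d\sim sL$, then $M_k(d,\varepsilon)=\varepsilon^{\alpha(s)+o(1)}$, where

$$\alpha(s)=\frac2\pi\arctan\frac2{\pi s}-\frac s2\log\Big(1+\frac4{\pi^2s^2}\Big).$$

(3) If $d/L\to\infty$ and $d=o(L^2)$, then $\log M_k(d,\varepsilon)\sim-2L^2/(\pi^2d)$.

(4) If $d\sim sL^2$, then $M_k(d,\varepsilon)\to\Theta(2/(\pi\sqrt s))$, see Table 1.

| $d/L^2$ | 0.05 | 0.1 | 0.2 | 0.5 | 1 |
|---|---|---|---|---|---|
| $\lim M_k(d,\varepsilon)$ | 0.022 | 0.168 | 0.462 | 0.838 | 0.973 |

**Table 1** Limiting worst-case distance at the critical dimension.

For $\varepsilon=10^{-15}$, we have $L^2\approx1200$, which places the transition at a few hundred dimensions. This is only indicative, since we have not bounded the $o(1)$ term explicitly.

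### 5.2 Margins of large dimension

If $k/L\to\infty$ and $\log k=o(L)$, then $\omega^2\sim2kL$, and the critical dimension is of order $kL$. For $d\sim sk$ with $d\ge k$, Theorem 2.5 (b) gives $M_k(d,\varepsilon)=\varepsilon^{1/s+o(1)}$. In this range, doubling the dimension halves the number of correct digits in the worst case.

### 5.3 The Clayton and Gumbel families

Gamma and nondegenerate positive stable distributions have densities. Theorem 2.6 therefore applies to every Clayton copula with positive parameter, and to every Gumbel copula other than independence. Each of them can be imitated to accuracy $\varepsilon$ in dimension three by an Archimedean copula with completely monotone generator which becomes asymptotically singular to it once $d/L^2\to\infty$.

## 6 Conclusion

For completely monotone generators, a bivariate margin known to accuracy $\varepsilon$ in total variation controls an Archimedean copula up to dimensions of order $\log^2(1/\varepsilon)$, and in general no further. We found the limiting shape of the transition and the error exponent below it. The main tool was Theorem 2.2, which reduces distances between copulas to distances between exponential mixtures without any regularity assumption on the mixing distributions.

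Two questions remain open. For nested copulas of unbounded height, our bounds on the critical dimension differ by a factor $\log\log(1/\varepsilon)$. For a fixed generator with a discrete mixing distribution, as in the families of Ali-Mikhail-Haq, Frank, and Joe, the upper bounds on the distance apply, but we have not determined the critical dimension.
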